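# Stochastic Maximization of the True AUC with Limited Memory: Nearly Tight Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the $\widetilde O(1/n)$ rate of one-pass AUC maximization can be carried over from the square surrogate loss to the true AUC, while still storing only a few numbers. We consider linear score functions in a fixed dimension $d\ge2$. We assume that the two classes have compactly supported $\beta$-Hölder densities with $0\le\beta\le 1/2$, and that the true AUC decreases quadratically away from its maximizer. When the constants in these assumptions are loose enough, we prove that the optimal excess AUC after one pass over $n$ examples with $M\gtrsim\log n$ bits of memory is
$$\frac1n+(nM)^{-\frac{2}{3-2\beta}},$$
up to logarithmic factors. For merely bounded densities, polylogarithmic memory therefore gives only $n^{-2/3}$, whatever surrogate is used, and the fast rate requires about $\sqrt n$ bits. At smoothness $1/2$ the obstruction disappears, and a new multi-stage algorithm attains $\widetilde O(1/n)$ for the true AUC with $O(\log n)$ bits.

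## 1. Introduction

The AUC of a score function is the probability that it orders a random positive example and a random negative example correctly. Because it is defined on pairs, an algorithm that sees one example at a time must decide what to remember about the past.

Work on stochastic AUC maximization has steadily reduced this memory. Zhao et al. (2011) kept a buffer of examples, and Gao et al. (2013) kept covariance matrices. Ying et al. (2016) needed only a few auxiliary scalars, thanks to a saddle point formulation of the square loss. Liu et al. (2018) then proved a quadratic growth property for that formulation and obtained an $\widetilde O(1/n)$ rate with $O(d)$ stored numbers. Their algorithm is called FSAUC.

The guarantee of FSAUC concerns the square loss, whose best linear function need not maximize the AUC. Liu et al. (2018) suggest other surrogate losses as future work. The strongest outcome of that program would be the same rate, with the same memory, for the **true AUC**. Statistically this is plausible, since the empirical AUC maximizer attains rates close to $1/n$ under regularity conditions (Sherman, 1993; Clémençon et al., 2008). However, that estimator stores the whole sample.

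We determine when this improvement is possible. Throughout, the dimension is fixed, the class-conditional densities are compactly supported and $\beta$-Hölder with $\beta\in[0,1/2]$, and the true AUC satisfies a two-sided quadratic growth condition. Our contributions are as follows.

- We construct distributions satisfying these conditions, with constants depending only on $d$, on which every one-pass algorithm with $M$ bits has worst-case excess AUC $\widetilde\Omega(1/n+(nM)^{-2/(3-2\beta)})$. The bound does not restrict the loss, the update rule or the running time.
- We give an algorithm that matches this bound up to logarithmic factors for all $M\gtrsim\log n$. Hence the memory needed for an $\widetilde O(1/n)$ rate is $\widetilde\Theta(n^{1/2-\beta})$ bits.

Here $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log n$.

## 2. Related Work

After Liu et al. (2018), or concurrently with them, fast rates for the square loss were obtained by proximal methods (Natole et al., 2018; Lei & Ying, 2021). Buffer-based methods for other convex losses were analyzed by Zhao et al. (2011) and Kar et al. (2013). These are upper bounds for surrogate objectives, and they do not say whether a large memory is ever necessary.

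For binary labels, the empirical AUC maximizer is the maximum rank correlation estimator of Han (1987). Sherman (1993) proved its $\sqrt n$-consistency under smoothness conditions. Clémençon et al. (2008) obtained fast ranking rates, and observed that their argument needs all pairs of examples rather than $n/2$ disjoint pairs. Our lower bound shows that, for rough densities, no small-memory method can substitute for these pairs. To our knowledge, no trade-off between memory and rate was previously known for this problem.

Inference with limited memory is surveyed by Berg et al. (2024). Examples include correlation detection (Dagan & Shamir, 2018) and nonparametric regression (Quan & Lin, 2022). In those examples the number of unknown parameters is large, whereas our output fits in $O(\log n)$ bits. The closest result to our Lemma 2 is the $\Omega(k/(M\epsilon^2))$ sample bound for testing uniformity on $k$ symbols (Diakonikolas et al., 2019), which uses the random-sign instances of Paninski (2008). A bound of the same form was recently proved for entropy estimation (arXiv:2612.32352). We need a two-class version, in which one class reveals the hidden signs without noise and the other is only weakly correlated with them. We prove it from scratch.

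Finally, several of our tools are borrowed. Bounding the Fisher information in a short message follows Barnes et al. (2020), and Lovett & Zhang (2023) also analyze a stream through intervals of many lengths. Our estimator combines the reproducing formula of Calderón (1964) with multilevel Monte Carlo (Giles, 2008). The shrinking-radius scheme, including the fact that superfluous stages are harmless, comes from Juditsky & Nesterov (2014) and Liu et al. (2018).

## 3. Algorithm and Main Results

### 3.1. Preliminaries and Notations

Let $(\mathbf x,y)\in\mathbb R^d\times\{1,-1\}$ be a random example, with $d\ge2$ and $\Pr(y=1)=p\in(0,1)$. Let $\mathbb S$ be the Euclidean unit sphere, and let $\mathcal B(\mathbf v,r)$ be the closed ball with center $\mathbf v$ and radius $r$. We write $\log$ for the base-2 logarithm.

A *pair* $(\mathbf x,\mathbf x')$ consists of independent draws from the positive and the negative class. The true AUC of a linear function is
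$$A(\mathbf w)=\Pr(\mathbf w^\top\mathbf x\ge\mathbf w^\top\mathbf x').$$
It is invariant under positive scaling, so we take $\mathbf w\in\mathbb S$. For $\beta\in[0,1/2]$, define
$$\|f\|_\beta=\sup_{\mathbf x}|f(\mathbf x)|+\sup_{\mathbf x\ne\mathbf x'}\frac{|f(\mathbf x)-f(\mathbf x')|}{\|\mathbf x-\mathbf x'\|^\beta}.$$
Let $\mathcal P=\mathcal P(d,p,\beta,L,\lambda,\Lambda)$, with $0<\lambda\le\Lambda$, be the set of distributions satisfying two conditions.

**(A1)** The class-conditional densities $f_\pm$ vanish outside $\mathcal B(0,1)$, and $\|f_\pm\|_\beta\le L$.

**(A2)** There is $\mathbf w_*\in\mathbb S$ such that, for all $\mathbf w\in\mathbb S$,
$$\lambda\|\mathbf w-\mathbf w_*\|^2\le A(\mathbf w_*)-A(\mathbf w)\le\Lambda\|\mathbf w-\mathbf w_*\|^2 .$$

For $\beta=0$, (A1) only asks for bounded densities on the ball. The left inequality in (A2) is the analogue of the growth property behind FSAUC. We do not assume that a linear function is Bayes optimal.

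An *$M$-bit algorithm* reads $n$ i.i.d. examples once. Its state $S_t\in\{0,1\}^M$ is an arbitrary measurable function of $t$, $S_{t-1}$, the $t$-th example and a random seed. The seed is independent of the data and is not charged to the memory. The output $\widehat{\mathbf w}\in\mathbb S$ is a function of $S_n$ and the seed.

### 3.2. Lower Bound

**Theorem 1.** *There are positive constants $L_0,\lambda_0,\Lambda_0,c$, depending only on $d$, with the following property. Let $\beta\in[0,1/2]$, $L\ge L_0$, $\lambda\le\lambda_0$, $\Lambda\ge\Lambda_0$, $n\ge2$ and $M\ge1$. For every $M$-bit algorithm there is a distribution in $\mathcal P$ under which, with probability at least $1/4$,*
$$A(\mathbf w_*)-A(\widehat{\mathbf w})\ge c\max\Big\{\frac1n,\ (nM\log^2n)^{-\frac2{3-2\beta}}\Big\}.$$

**Remark:** With polylogarithmic numerical precision, FSAUC uses polylogarithmically many bits. So does any primal-dual method with polylogarithmically many variables, even if its surrogate is non-convex or changes with $n$. For bounded densities, all such methods are limited to $\widetilde\Omega(n^{-2/3})$ in the true AUC.

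### 3.3. Algorithm and its Convergence

The square loss is convenient because the two classes interact only through a product of class-conditional means. We first write the true AUC as a mixture of such products.

Fix a nonzero $C^2$ function $\chi$ supported in $[-1,1]$ with $\int\chi=0$. Define
$$\psi=-\chi',\qquad \Gamma(s)=\int\psi(u+s)\chi(u)\,du,\qquad\Phi(s)=\int_0^s\frac{\Gamma(u)}u\,du .$$
We have $\Gamma=-R_\chi'$, where $R_\chi(s)=\int\chi(u+s)\chi(u)du$ is even and maximal at $0$. Thus $\Gamma$ is odd, $C^1$ and supported in $[-2,2]$, and $\Phi$ is odd and Lipschitz. Integration by parts gives
$$\Phi(\infty)=\int_0^\infty\frac{R_\chi(0)-R_\chi(s)}{s^2}\,ds>0.$$
We scale $\chi$ so that $\Phi(\infty)=1/2$.

For $h\le1/2$, let $\Pi_h$ be the law of $\omega=(\rho,t)$ with density $h/(2\rho^2)$ on $[h,2h]\times[-2,2]$. For $|s|,|s'|\le1$, two changes of variables give
$$\Phi\Big(\frac{s-s'}h\Big)-\Phi\Big(\frac{s-s'}{2h}\Big)=\int_h^{2h}\Gamma\Big(\frac{s-s'}\rho\Big)\frac{d\rho}\rho=\frac2h\,\mathbb E_{\omega\sim\Pi_h}\Big[\psi\Big(\frac{s-t}\rho\Big)\chi\Big(\frac{s'-t}\rho\Big)\Big].\tag{1}$$
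Define the class-conditional means
$$a_\omega(\mathbf w)=\mathbb E\,\psi\Big(\frac{\mathbf w^\top\mathbf x-t}\rho\Big),\qquad b_\omega(\mathbf w)=\mathbb E\,\chi\Big(\frac{\mathbf w^\top\mathbf x'-t}\rho\Big).$$
Ties have probability zero, so $\frac12+\mathbb E\Phi(\mathbf w^\top(\mathbf x-\mathbf x')/h)\to A(\mathbf w)$ as $h\to0$. Summing (1) over $h=2^{-j}$ yields
$$A(\mathbf w)=\frac12+\mathbb E\,\Phi(\mathbf w^\top(\mathbf x-\mathbf x'))+\sum_{j\ge1}D_j(\mathbf w),\qquad D_j(\mathbf w)=2^{j+1}\,\mathbb E_{\omega\sim\Pi_{2^{-j}}}[a_\omega(\mathbf w)b_\omega(\mathbf w)].\tag{2}$$

Algorithm 2 uses (2) to estimate $A(\mathbf w)-A(\mathbf v)$, tracking only $B$ values of $\omega$ at a time. Algorithm 1 uses these estimates to search balls of halving radius. To obtain pairs, we read the examples two at a time and discard them when their labels agree. If the stream runs out, or if $N<2$ below, the output is arbitrary.

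**Algorithm 1** Multi-stage search $(n,B,\delta)$

1. Set $\gamma=\sqrt{\lambda/(8\Lambda)}$, $K=(1+4/\gamma)^d$ and $m=\lceil\log n\rceil$. Let $q$ be the least odd integer at least $8\ln(2mK/\delta)$, and set $N=\big\lfloor\frac{np(1-p)}{2m(m+1)Kq}\big\rfloor$. Pick any $\mathbf v_0\in\mathbb S$.
2. For $l=1,\dots,m$:
   - Set $r_l=2^{2-l}$ and $\mathbf v=\mathbf v_{l-1}$. Let $\mathcal W_l$ be a fixed maximal $\gamma r_l$-separated subset of $\mathbb S$.
   - For each $\mathbf w\in\mathcal W_l\cap\mathcal B(\mathbf v_{l-1},2r_l)$ in turn, call Compare$(\mathbf w,\mathbf v,N,B)$ a total of $q$ times. If most results are positive, set $\mathbf v=\mathbf w$.
   - Set $\mathbf v_l=\mathbf v$.
3. Return $\mathbf v_m$.

**Algorithm 2** Compare$(\mathbf w,\mathbf v,N,B)$

1. Let $\widehat\Delta$ be the average of $\Phi(\mathbf w^\top(\mathbf x-\mathbf x'))-\Phi(\mathbf v^\top(\mathbf x-\mathbf x'))$ over $N$ new pairs.
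2. For $j=1,\dots,J=\lfloor\frac{\log N}{1+2\beta}\rfloor$, set $h=2^{-j}$ and $T=\lceil h^{-1-2\beta}\rceil$, and repeat $\lfloor N/T\rfloor$ times:
   - Draw $\omega_1,\dots,\omega_B$ independently from $\Pi_h$.
   - From one batch of $T$ new pairs, accumulate the empirical means $\widehat a_{\omega_i},\widehat b_{\omega_i}$ at $\mathbf w$ and at $\mathbf v$.
   - Add $Y/\lfloor N/T\rfloor$ to $\widehat\Delta$, where $Y=\frac2{hB}\sum_{i=1}^B\big[\widehat a_{\omega_i}(\mathbf w)\widehat b_{\omega_i}(\mathbf w)-\widehat a_{\omega_i}(\mathbf v)\widehat b_{\omega_i}(\mathbf v)\big]$.
3. Return $\widehat\Delta$.

**Theorem 2.** *Let $\beta\in[0,1/2]$, $n\ge2$, $1\le B\le n$ and $\delta\in(0,1/2]$, and set $\ell=\log^3n\cdot\log(n/\delta)$. Algorithm 1 can be run with $CB\log n$ bits. For every distribution in $\mathcal P$, with probability at least $1-\delta$,*
$$A(\mathbf w_*)-A(\mathbf v_m)\le C\Big[\frac\ell n+\Big(\frac\ell{nB}\Big)^{\frac2{3-2\beta}}\Big].$$
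*Here $C$ depends only on $d,p,L,\lambda,\Lambda$.*

**Remark:** The algorithm uses $p$, $\beta$ and $\Lambda/\lambda$. Because it searches a net, $C$ grows at least exponentially with $d$. Densities with a Hölder exponent in $(1/2,1]$ satisfy (A1) with $\beta=1/2$, so they are also covered.

Taking $\delta=1/n$ and $B=\min\{n,\lfloor M/(C\log n)\rfloor\}$ gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, and for $M\ge C\log n$,*
$$\inf_{M\text{-bit algorithms}}\ \sup_{\mathcal P}\ \mathbb E[A(\mathbf w_*)-A(\widehat{\mathbf w})]=\widetilde\Theta\Big(\frac1n+(nM)^{-\frac2{3-2\beta}}\Big).$$
*In particular, $\widetilde\Theta(n^{1/2-\beta})$ bits are necessary and sufficient for an $\widetilde O(1/n)$ rate.*

## 4. Lower Bound Analysis

In this section, $c$ and $C$ denote positive constants that depend only on $d$.

We add the same random pattern of $k$ stripes to both classes, with amplitude $\varepsilon\approx k^{-\beta}$ in one and a weak signed amplitude $\mu$ in the other. Their interaction moves the maximizer by about $\varepsilon\mu$, and (A2) is preserved as long as $\varepsilon|\mu|\lesssim1/k$. An accurate algorithm must therefore find the sign of $\mu$. We show that this takes about $k/(M\mu^2)$ examples.

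We now give the construction. Write $\mathbf x=(x_1,\tilde{\mathbf x})$ with $\tilde{\mathbf x}=(x_2,\dots,x_d)$. Let $\varphi$ be a smooth radial density that is positive exactly on $\{\|\mathbf x\|<3/4\}$. Set $f_-^0=\varphi$ and $f^0_+=\varphi(\cdot-\mathbf e_1/4)$. Both are at least some $c_0>0$ on
$$R=[0,1/4)\times\{\|\tilde{\mathbf x}\|\le1/4\}.$$
Cut $R$ along $x_1$ into $k$ equal slabs $R_1,\dots,R_k$. Fix two nonzero smooth functions:

- $g_1$ on $\mathbb R$, compactly supported in $(0,1)$, with $|g_1|\le1$ and $\int g_1=0$;
- $g_2$ on $\mathbb R^{d-1}$, radial and supported in $\{\|\tilde{\mathbf x}\|\le1/4\}$, with $0\le g_2\le c_0$.

For $\theta\in\{\pm1\}^k$, define
$$u_\theta(s)=\sum_{i=1}^k\theta_i\,g_1(4ks-i+1),\qquad\nu^\theta_+(\mathbf x)=u_\theta(x_1)g_2(\tilde{\mathbf x}),\qquad\nu^\theta_-(\mathbf x)=-x_2\,\nu^\theta_+(\mathbf x),$$
$$f_+=f_+^0+\varepsilon\nu_+^\theta,\qquad f_-=f_-^0+\mu\nu_-^\theta.\tag{3}$$
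For $\varepsilon,|\mu|\le1$, these are probability densities supported in the unit ball.

**Lemma 1.** *There are $\eta\in(0,1/2]$, a power of two $k_0\ge2$, and $L_0,\lambda_0,\Lambda_0>0$, all depending only on $d$, such that the following holds. If $k\ge k_0$, $\varepsilon=\eta k^{-\beta}$ and $0<|\mu|\le\eta k^{\beta-1}$, then for every $\theta$ the densities (3) satisfy (A1) and (A2) with constants $L_0,\lambda_0,\Lambda_0$. Moreover,*
$$\operatorname{sign}(\mu)\,w_{*,2}\ge c\,\varepsilon|\mu|.$$

The second lemma concerns a discrete *sign problem*. A vector $\theta$ is drawn uniformly from $\{\pm1\}^k$. Given $\theta$, an algorithm reads $n$ independent triples $(y_t,i_t,\xi_t)$. The label $y_t$ is positive with probability $p$, and $i_t$ is uniform on $\{1,\dots,k\}$ and independent of $y_t$. The bit $\xi_t\in\{\pm1\}$ equals $\theta_{i_t}$ if $y_t=1$, and has conditional mean $\mu\theta_{i_t}$ if $y_t=-1$. Let $\pi(\mu)$ be the probability that the algorithm accepts.

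**Lemma 2.** *Let $k\ge2$ be a power of two and let $0\le\mu\le1/2$. Every $M$-bit algorithm for the sign problem satisfies*
$$|\pi(\mu)-\pi(-\mu)|\le4\mu\min\Big\{\sqrt n,\ 7\log(2k)\sqrt{M\lceil n/k\rceil}\Big\}.$$

*Proof of Theorem 1.* Given a triple $(y,i,\xi)$, draw $\mathbf x$ from the density
$$f_y^0-c_0\mathbb I_R+k\,\mathbb I_{R_i}\,\big(c_0+\xi\,\kappa_y\,\nu_y^{\mathbf 1}\big),\qquad\kappa_+=\varepsilon,\quad\kappa_-=1,$$
where $\mathbf 1$ is the all-ones pattern. This function is nonnegative, has integral one, and does not involve $\theta$ or $\mu$. Its average over $i$ and $\xi$ is the density $f_y$ in (3). An $M$-bit AUC algorithm therefore gives an $M$-bit algorithm for the sign problem, which accepts when $\widehat w_2>0$.

Suppose that $k,\varepsilon$ and $\mu>0$ satisfy the conditions of Lemma 1, and that $|\pi(\mu)-\pi(-\mu)|\le1/2$. Then $\frac12[1-\pi(\mu)+\pi(-\mu)]\ge1/4$. So for some $\theta$ and one of the amplitudes $\pm\mu$, we have $\widehat w_2w_{*,2}\le0$ with probability at least $1/4$. On that event,
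$$A(\mathbf w_*)-A(\widehat{\mathbf w})\ge\lambda_0w_{*,2}^2\ge c\,\varepsilon^2\mu^2.\tag{4}$$

First take $k=k_0$ and $\mu=\min\{1/8,\eta/k_0\}/\sqrt n$. Lemma 2 gives the required bound of $1/2$, and (4) is at least $c/n$.

Next let $V=(nM\log^2n)^{1/(3-2\beta)}\ge1$. If $V^2\ge n$, the first case already proves the theorem. Otherwise, let $k$ be the power of two in $[k_0V,2k_0V)$. Then $\lceil n/k\rceil\le Cn/k$ and $\log(2k)\le C\log n$. With $\mu=c'k^{\beta-1}$, Lemma 2 gives
$$|\pi(\mu)-\pi(-\mu)|\le Cc'\sqrt{nM\log^2n/k^{3-2\beta}}\le Cc'.$$
Choose $c'\le\eta$ so that $Cc'\le1/2$. Then $\varepsilon\mu=c'\eta/k$, and (4) is at least $cV^{-2}$. Using the better of the two choices proves the theorem. □

### 4.1. Proof of Lemma 1

We have $|\nu_\pm^\theta|\le C$ and $\|\nabla\nu^\theta_\pm\|\le Ck$, so $\|\nu^\theta_\pm\|_\beta\le Ck^\beta$. Since $\beta\le1/2$, we also have $|\mu|\le\varepsilon\le k^{-\beta}$. This proves (A1).

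**Derivatives on the sphere.** Primes on functions of $\mathbf w$ denote derivatives along a unit-speed great circle $\mathbf w(\alpha)$. Let $F$ be a $C^1$ function supported in $\mathcal B(0,2)$. Choose coordinates in which $\mathbf w(\alpha)=(\cos\alpha,\sin\alpha,0,\dots,0)$. Then
$$\int_{\mathbf w(\alpha)^\top\mathbf z\ge0}F(\mathbf z)\,d\mathbf z=\int_{\alpha-\pi/2}^{\alpha+\pi/2}\Psi(\phi)\,d\phi,\qquad\Psi(\phi)=\int_{\mathbb R^{d-2}}\int_0^\infty F(\varrho\cos\phi,\varrho\sin\phi,\mathbf z')\,\varrho\,d\varrho\,d\mathbf z'.\tag{5}$$
Hence this integral and its first two derivatives in $\alpha$ are at most $C\|F\|_{C^1}$ in absolute value.

The function $A$ corresponds to $F=f_+\star f_-$, where $(f\star g)(\mathbf z)=\int f(\mathbf x+\mathbf z)g(\mathbf x)d\mathbf x$. Let $A^0$ be the AUC under $f^0_\pm$. Then $A-A^0$ corresponds to
$$\varepsilon\,\nu^\theta_+\star f^0_-+\mu\,f_+^0\star\nu^\theta_-+\varepsilon\mu\,\nu^\theta_+\star\nu^\theta_-.$$
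In the first two terms we can put the derivative on $f^0_\pm$. The $C^1$ norm of the sum is therefore at most $C(\varepsilon+|\mu|+\varepsilon|\mu|k)\le C\eta$, and so
$$|A-A^0|\le C\eta,\qquad|(A-A^0)''|\le C\eta.\tag{6}$$

**Quadratic growth.** By rotational symmetry, $A^0(\mathbf w)=G(w_1/4)$, where $G$ is the distribution function of one coordinate of the difference of two independent draws from $\varphi$. The function $G$ is smooth, with $G'>0$ on $[-1/4,1/4]$. We have
$$(A^0)''=\tfrac1{16}G''(w_1/4)(w_1')^2-\tfrac14G'(w_1/4)\,w_1,\qquad(w_1')^2\le1-w_1^2.$$
Thus there are a closed cap $\mathcal C$ around $\mathbf e_1$, smaller than a hemisphere, and $c_1>0$ such that $(A^0)''\le-2c_1$ in $\mathcal C$ and $A^0\le A^0(\mathbf e_1)-4c_1$ outside $\mathcal C$.

Choose $\eta$ so that the bounds in (6) are at most $c_1$. Then $A''\le-c_1$ in $\mathcal C$, $A\le A(\mathbf e_1)-2c_1$ outside $\mathcal C$, and $|A''|\le C$ everywhere. Any maximizer $\mathbf w_*$ therefore lies in $\mathcal C$.

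For $\mathbf w\in\mathcal C$, Taylor's formula along the shortest arc from $\mathbf w_*$ gives
$$A(\mathbf w_*)-A(\mathbf w)\ge\tfrac{c_1}2\|\mathbf w-\mathbf w_*\|^2.$$
The same inequality holds outside $\mathcal C$, because $\|\mathbf w-\mathbf w_*\|^2\le4$. The upper inequality in (A2) follows from $|A''|\le C$.

**Location of the maximizer.** The densities are even in each of $x_3,\dots,x_d$, and the maximizer is unique. So $\mathbf w_*=\mathbf w(\alpha_*)$ with $|\alpha_*|<\pi/2$, on the circle $\mathbf w(\alpha)=\mathbf e_1\cos\alpha+\mathbf e_2\sin\alpha$. Along this circle, (5) gives
$$A'(0)=\iiint(x_2-x_2')\,f_+(s,\tilde{\mathbf x})f_-(s,\tilde{\mathbf x}')\,d\tilde{\mathbf x}\,d\tilde{\mathbf x}'\,ds.$$
Both $f_+$ and $f_-^0$ are even in the second coordinate. Writing $\bar f$ for the first marginal of $f_+^0$, we get
$$A'(0)=\mu\Big(\int x_2^2\,g_2\Big)\Big[\int u_\theta\bar f+\varepsilon\int g_2\int u_\theta^2\Big].$$
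Here $\int u_\theta^2=\frac14\int g_1^2$. Also $|\int u_\theta\bar f|\le C/k$, since $\bar f$ is Lipschitz and each stripe has integral zero. As $\varepsilon\ge\eta k^{-1/2}$, we obtain $A'(0)/\mu\ge c\varepsilon$ for all $k\ge k_0$, provided $k_0$ is large enough.

Finally, $A'(\alpha_*)=0$ and $-C\le A''<0$ between $0$ and $\alpha_*$. Hence $\alpha_*$ has the sign of $\mu$ and $|\alpha_*|\ge c\varepsilon|\mu|$. Since $w_{*,2}=\sin\alpha_*$, the lemma follows. □

### 4.2. Proof of Lemma 2

We need two auxiliary lemmas, the first of which is standard. Call a random vector $X$ *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{\langle\mathbf a,X\rangle}\le e^{\sigma^2\|\mathbf a\|^2/2}$ for all $\mathbf a$.

**Lemma 3.** *If $X$ is $\sigma^2$-sub-Gaussian and $S$ takes at most $2^M$ values, then $\mathbb E\|\mathbb E[X|S]\|^2\le2\sigma^2M\ln2$.*

*Proof.* Let $\bar X=\mathbb E[X|S=s]$. Jensen's inequality gives $e^{\langle\mathbf a,\bar X\rangle}\le e^{\sigma^2\|\mathbf a\|^2/2}/\Pr(S=s)$. Taking $\mathbf a=\bar X/\sigma^2$ yields $\|\bar X\|^2\le2\sigma^2\ln(1/\Pr(S=s))$. Now average over $s$. □

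For a time interval $I$, let $S_I^{\rm in}$ and $S_I^{\rm out}$ be the states just before and just after $I$. For a scalar random variable $Y$, write $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$.

**Lemma 4.** *Suppose that the algorithm is deterministic and the observations are independent given $\theta$. Partition the stream into intervals. For each interval $I$, let $Y_I$ be a function of $\theta$ and the observations in $I$, with $\mathbb E[Y_I|\theta]=0$. Then*
$$\Big\|\mathbb E\Big[\sum_IY_I\,\Big|\,\theta,S_n\Big]\Big\|_{L^2}^2\le\sum_I\big\|\mathbb E[Y_I|\theta,S_I^{\rm in},S_I^{\rm out}]\big\|_{L^2}^2.$$

*Proof.* Let $\mathcal G$ be generated by $\theta$ and all boundary states. Prescribing these states imposes a separate constraint on the observations of each interval. Hence $\mathbb E[Y_I|\mathcal G]=\mathbb E[Y_I|\theta,S_I^{\rm in},S_I^{\rm out}]$. This variable has mean zero given $\theta$ and the boundary states up to $S_I^{\rm in}$. These variables are therefore orthogonal, and Jensen's inequality finishes the proof. □

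*Proof of Lemma 2.*

**Step 1: the derivative of $\pi$.** Fix $\mu\in[0,1/2]$. Call every positive time *exact*. Independently, call each negative time *exact* with probability $\mu$, and *blank* otherwise. At exact times let $\xi_t=\theta_{i_t}$, and at blank times let $\xi_t$ have mean $\mu'\theta_{i_t}$. This is the sign problem with parameter $\mu+(1-\mu)\mu'$.

The likelihood ratio with respect to $\mu'=0$ is $\prod_{t\text{ blank}}(1+\mu'\theta_{i_t}\xi_t)$. Differentiating at $\mu'=0$ gives
$$(1-\mu)\pi'(\mu)=\mathbb E[\mathbb I_{[\text{accept}]}Z],\qquad Z=\sum_{t\text{ blank}}\theta_{i_t}\xi_t,$$
where the blank bits are now independent uniform signs.

From here on, we condition on the labels, the set of blank times and the seed. The algorithm is then deterministic, and $\|Z\|_{L^2}\le\sqrt n$. We will prove that
$$\|\mathbb E[Z|\theta,S_n]\|_{L^2}\le7\log(2k)\sqrt{M\lceil n/k\rceil}.\tag{7}$$
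It follows that $|\pi'|$ on $[0,1/2]$ is at most twice the minimum in Lemma 2. The same bound holds on $[-1/2,0]$, by considering the algorithm that first flips every negative bit. Integrating over $[-\mu,\mu]$ then proves the lemma.

To prove (7), we may assume that $k$ divides $n$, by appending exact observations that the algorithm ignores.

**Step 2: a dyadic decomposition.** For an interval $I$, define $U_I,W_I\in\mathbb R^k$ as follows.

- If index $i$ occurs exactly once in $I$, and does so at a blank time $t$, let $U_I(i)=(1-1/k)^{-(|I|-1)}\theta_i\xi_t$. Otherwise let $U_I(i)=0$.
- If index $i$ does not occur in $I$, let $W_I(i)=(1-1/k)^{-|I|}$. Otherwise let $W_I(i)=0$.

Let $Z_I=\sum_iU_I(i)$, so that $Z=\sum_tZ_{\{t\}}$. If $I$ has first half $I_1$ and second half $I_2$, then $U_I=U_{I_1}W_{I_2}+W_{I_1}U_{I_2}$ coordinatewise. Hence
$$Z_I-Z_{I_1}-Z_{I_2}=\langle U_{I_1},W_{I_2}-\mathbf 1\rangle+\langle W_{I_1}-\mathbf 1,U_{I_2}\rangle.$$
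Let $\mathcal I_j$ be the partition of the stream into intervals of length $2^j$. Telescoping gives
$$Z=\sum_{I\in\mathcal I_{\log k}}Z_I-\sum_{j=1}^{\log k}\sum_{I\in\mathcal I_j}\Big(\langle U_{I_1},W_{I_2}-\mathbf 1\rangle+\langle W_{I_1}-\mathbf 1,U_{I_2}\rangle\Big).\tag{8}$$

**Step 3: moments.** Let $|I|\le k/2$, so that $(1-1/k)^{-|I|}\le2$. We claim that, given $\theta$, each $X\in\{U_I,W_I-\mathbf 1\}$ is centered and $4$-sub-Gaussian, with
$$\mathbb E[XX^\top|\theta]\preceq\frac{4|I|}k\,\mathrm{Id}.\tag{9}$$

Given $\theta$ and the indices, the nonzero entries of $U_I$ are independent and symmetric, with magnitude at most $2$. Each entry is nonzero with probability at most $|I|/k$. This proves the claim for $U_I$.

The entries of $W_I$ are exchangeable, lie in $[0,2]$ and have mean one. Their covariances are nonpositive, since $1-2/k\le(1-1/k)^2$. The largest eigenvalue of their covariance matrix is therefore
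$$\mathbb E[W_I(1)^2-W_I(1)W_I(2)]\le4\Pr(\text{index }2\text{ occurs in }I)\le4|I|/k.$$
The indicators of empty bins under independent throws are negatively associated (Dubhashi & Ranjan, 1998). In particular, if all entries of $\mathbf a$ have the same sign, then
$$\mathbb Ee^{\langle\mathbf a,W_I-\mathbf 1\rangle}\le\prod_i\mathbb Ee^{a_i(W_I(i)-1)}\le e^{\|\mathbf a\|^2/2},$$
where the last step is Hoeffding's lemma. For general $\mathbf a$, splitting by sign and applying the Cauchy–Schwarz inequality gives the bound $e^{\|\mathbf a\|^2}$. This proves the claim.

**Step 4: the inner products in (8).** Each has the form $\langle X_1,X_2\rangle$, where $X_1$ comes from $I_1$ and $X_2$ comes from $I_2$. It has mean zero given $\theta$.

Condition on $\theta$, $S_I^{\rm in}$, $S^{\rm out}_{I_1}$ and all observations in $I_2$. These determine $S_I^{\rm out}$. The conditional mean of $\langle X_1,X_2\rangle$ is $\langle\bar X_1,X_2\rangle$, where $\bar X_1=\mathbb E[X_1|\theta,S_I^{\rm in},S_{I_1}^{\rm out}]$.

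Lemma 3, applied given $(\theta,S_I^{\rm in})$, shows that $\mathbb E\|\bar X_1\|^2\le8M\ln2\le6M$. Given $\theta$, the vector $X_2$ is independent of $\bar X_1$. By Jensen's inequality and (9),
$$\big\|\mathbb E[\langle X_1,X_2\rangle|\theta,S_I^{\rm in},S_I^{\rm out}]\big\|_{L^2}^2\le\frac{4|I_2|}k\cdot6M=\frac{12M|I|}k.$$
By Lemma 4, each level $j$ in (8) contributes at most $2\sqrt{12Mn/k}\le7\sqrt{Mn/k}$ to the norm in (7).

**Step 5: the intervals of length $k$.** This is the only step that uses the randomness of $\theta$. Let $|I|=k$, and let $Q$ be the set of blank times in $I$ whose index occurs only once in $I$. Put $\Theta=(\theta_{i_t})_{t\in Q}$ and $\boldsymbol\xi=(\xi_t)_{t\in Q}$. Then $Z_I$ is $\langle\Theta,\boldsymbol\xi\rangle$ multiplied by $(1-1/k)^{-(k-1)}\le e$.

Condition on all indices in $I$, all bits at times in $I\setminus Q$, and all coordinates of $\theta$ outside $\Theta$. No exact observation in $I$ involves a coordinate of $\Theta$. Thus $\Theta$ remains uniform, $\boldsymbol\xi$ is uniform and independent of $(\Theta,S_I^{\rm in})$, and $S_I^{\rm out}$ is a function of $(S_I^{\rm in},\boldsymbol\xi)$.

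For each starting state $s$, let $\bar{\boldsymbol\xi}_s$ be the conditional mean of $\boldsymbol\xi$ given the state reached from $s$. Let $\Sigma_s=\mathbb E[\bar{\boldsymbol\xi}_s\bar{\boldsymbol\xi}_s^\top]$. Jensen's inequality gives $\Sigma_s\preceq\mathrm{Id}$, and Lemma 3 gives $\operatorname{tr}\Sigma_s\le2M\ln2$. Moreover,
$$\big\|\mathbb E[\langle\Theta,\boldsymbol\xi\rangle|\Theta,S_I^{\rm in},S_I^{\rm out}]\big\|_{L^2}^2=\mathbb E\,\Theta^\top\Sigma_{S_I^{\rm in}}\Theta\le\mathbb E\max_s\Theta^\top\Sigma_s\Theta.$$
With $\mathbf g$ an independent standard Gaussian vector,
$$\mathbb Ee^{\Theta^\top\Sigma_s\Theta/4}=\mathbb Ee^{\langle\Sigma_s^{1/2}\mathbf g,\Theta\rangle/\sqrt2}\le\mathbb Ee^{\mathbf g^\top\Sigma_s\mathbf g/4}=\det(\mathrm{Id}-\Sigma_s/2)^{-1/2}\le e^{\operatorname{tr}\Sigma_s/2}\le2^M.$$
There are $2^M$ states, so $\mathbb E\max_s\Theta^\top\Sigma_s\Theta\le4\ln(2^M\cdot2^M)=8M\ln2$. Removing the conditioning by Jensen's inequality gives
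$$\|\mathbb E[Z_I|\theta,S_I^{\rm in},S_I^{\rm out}]\|_{L^2}^2\le8e^2M\ln2\le49M.$$
Since $\mathbb E[Z_I|\theta]=0$, Lemma 4 shows that the first sum in (8) contributes at most $7\sqrt{Mn/k}$. Adding the $\log k$ levels of Step 4 proves (7). □

## 5. Convergence Analysis

In this section, $c$ and $C$ may depend on $d,p,L,\lambda,\Lambda$. Theorem 2 rests on the following error bound.

**Lemma 5.** *Assume (A1). Let $N\ge2$, and let $\mathbf w,\mathbf v\in\mathbb S$ satisfy $\|\mathbf w-\mathbf v\|\le r$. Algorithm 2 uses at most $(1+\log N)N$ pairs, and*
$$\mathbb E\big(\widehat\Delta-A(\mathbf w)+A(\mathbf v)\big)^2\le C\Big[\frac{\log N}N\Big(r^2+\frac{r^{1+2\beta}}B\Big)+\frac1{N^2}\Big].$$

*Proof of Theorem 2.* We may assume that $n/\ell$ exceeds a large constant, since otherwise any fixed output satisfies the bound. Then $N\ge2$ and $(\log n)/N\le C\ell/n$.

A volume comparison shows that each stage has at most $K$ candidates. The algorithm thus needs at most $np(1-p)/2$ pairs. By Hoeffding's inequality, the stream supplies them except with probability $e^{-cn}\le\delta/2$. It therefore suffices to analyze the algorithm on an infinite stream of i.i.d. pairs.

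For a large constant $C_1$, set
$$r_*^2=C_1\max\Big\{\frac{\log n}N,\Big(\frac{\log n}{NB}\Big)^{\frac2{3-2\beta}}\Big\},\qquad\tau_l=\frac{\lambda r_l^2}{8K}.$$
Points compared in stage $l$ are within $4r_l$ of each other. If $r_l\ge r_*$, Lemma 5 bounds the mean squared error of each call by $Cr_l^4/C_1\le\tau_l^2/4$. Each call is then $\tau_l$-accurate with probability at least $3/4$.

A majority vote therefore selects a point that is worse than its rival by more than $\tau_l$ with conditional probability at most $e^{-q/8}\le\delta/(2mK)$. With probability at least $1-\delta/2$, this never happens in a stage with $r_l\ge r_*$. We work on that event.

Suppose that $r_l\ge r_*$ and $\|\mathbf v_{l-1}-\mathbf w_*\|\le r_l$. The latter holds for $l=1$. Some candidate of stage $l$ lies within $\gamma r_l$ of $\mathbf w_*$, so (A2) gives
$$\lambda\|\mathbf v_l-\mathbf w_*\|^2\le A(\mathbf w_*)-A(\mathbf v_l)\le\Lambda\gamma^2r_l^2+K\tau_l=\lambda r_l^2/4.$$
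Hence $\|\mathbf v_l-\mathbf w_*\|\le r_{l+1}$.

Let $l\le m+1$ be the first index with $r_l<r_*$. It exists because $r_{m+1}\le2/n<r_*$. By induction, $\|\mathbf v_{l-1}-\mathbf w_*\|\le r_l$. The remaining stages move the iterate by at most $\sum_{l'\ge l}2r_{l'}\le4r_l$. Thus $A(\mathbf w_*)-A(\mathbf v_m)\le25\Lambda r_*^2$, which is the stated bound.

It remains to count the memory. The algorithm stores one pending example, $B$ values of $\omega$, $4B+1$ running sums, and a constant number of counters and net indices. Each counter or index takes $O(\log n)$ bits. All real quantities are polynomially bounded in $n$. Since $\rho\ge1/n$ and $\psi,\chi,\Phi$ are Lipschitz, rounding the stored reals to multiples of $n^{-C}$ changes each estimate by at most $1/n$. This error is absorbed by the term $N^{-2}$ in Lemma 5. Hence $CB\log n$ bits suffice. □

### 5.1. Proof of Lemma 5

We first bound the moments of a single test function.

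**Lemma 6.** *Let $\boldsymbol\zeta$ have a density $f$ supported in $\mathcal B(0,2)$ with $\|f\|_\beta\le L$. Let $g\in\{\psi,\chi,\Gamma\}$, $t\in\mathbb R$ and $\rho\in(0,1]$. For $\mathbf w,\mathbf v\in\mathbb S$, put $G_{\mathbf w}=g((\mathbf w^\top\boldsymbol\zeta-t)/\rho)$ and $\sigma=\min\{1,\|\mathbf w-\mathbf v\|/\rho\}$. Then*
$$|\mathbb EG_{\mathbf w}|\le C\rho^{1+\beta},\quad\mathbb EG_{\mathbf w}^2\le C\rho,\quad|\mathbb E(G_{\mathbf w}-G_{\mathbf v})|\le C\sigma\rho^{1+\beta},\quad\mathbb E(G_{\mathbf w}-G_{\mathbf v})^2\le C\sigma^2\rho.$$

*Proof.* The variable $G_{\mathbf w}$ is bounded and vanishes outside a slab of probability at most $C\rho$. Also $|G_{\mathbf w}-G_{\mathbf v}|\le C\sigma$. These facts give both second-moment bounds.

Each $\tilde g\in\{g,g'\}$ is bounded, is supported in $[-2,2]$ and has integral zero. So for any $F$ supported in $\mathcal B(0,2)$,
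$$\Big|\int\tilde g\Big(\frac{\mathbf w^\top\mathbf z-t}\rho\Big)F(\mathbf z)d\mathbf z\Big|=\Big|\int_{\mathbf w^\perp}\int\tilde g\Big(\frac{s-t}\rho\Big)\big[F(s\mathbf w+\mathbf u)-F(t\mathbf w+\mathbf u)\big]ds\,d\mathbf u\Big|\le C\|F\|_\beta\,\rho^{1+\beta}.\tag{10}$$
Taking $\tilde g=g$ and $F=f$ gives the first bound, and also the third when $\sigma=1$.

When $\sigma<1$, differentiate $\mathbb EG_{\mathbf w(\alpha)}$ along the shortest arc from $\mathbf v$ to $\mathbf w$. The derivative is $\rho^{-1}$ times the integral in (10), with $\tilde g=g'$ and $F(\mathbf z)=(\mathbf w'(\alpha)^\top\mathbf z)f(\mathbf z)$. Since $\|F\|_\beta\le C$, the derivative is at most $C\rho^\beta$ in absolute value. The arc has length at most $\frac\pi2\sigma\rho$, which gives the third bound. □

*Proof of Lemma 5.* For $j\le J$ we have $T\le N$, and each level uses at most $N$ pairs. This gives the count of pairs.

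**Bias.** Given $\omega$, the means $\widehat a_\omega$ and $\widehat b_\omega$ come from different classes and are independent. Hence $\mathbb EY=D_j(\mathbf w)-D_j(\mathbf v)$. Lemma 6 gives $|D_j|\le C2^{-j(1+2\beta)}$. By (2), the bias of $\widehat\Delta$ is at most $C2^{-(J+1)(1+2\beta)}\le C/N$.

**Variance from the draws of $\omega$.** Fix a level and put $\sigma=\min\{1,r/h\}$. The choice of $T$ gives $h/T\le h^{2+2\beta}$. By Lemma 6, for each fixed $\omega$, the empirical means have second moment at most $Ch^{2+2\beta}$. Their differences between $\mathbf w$ and $\mathbf v$ have second moment at most $C\sigma^2h^{2+2\beta}$.

Each summand of $Y$ equals
$$(\widehat a_\omega(\mathbf w)-\widehat a_\omega(\mathbf v))\,\widehat b_\omega(\mathbf w)+\widehat a_\omega(\mathbf v)\,(\widehat b_\omega(\mathbf w)-\widehat b_\omega(\mathbf v)).$$
By independence of the two classes, its second moment is at most $C\sigma^2h^{4+4\beta}$. Given the batch, the $B$ summands are i.i.d. Therefore
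$$\mathbb E\operatorname{Var}(Y|\text{batch})\le C\sigma^2h^{2+4\beta}/B.$$

**Variance from the data.** By (1), $\mathbb E[Y|\text{batch}]=T^{-2}\sum_{i,i'}H(\mathbf x_i,\mathbf x'_{i'})$, where
$$H(\mathbf x,\mathbf x')=\int_h^{2h}\Big[\Gamma\Big(\frac{\mathbf w^\top(\mathbf x-\mathbf x')}\rho\Big)-\Gamma\Big(\frac{\mathbf v^\top(\mathbf x-\mathbf x')}\rho\Big)\Big]\frac{d\rho}\rho.$$
Apply Lemma 6 to $\boldsymbol\zeta=\mathbf x-\mathbf x'$ with one of the two examples held fixed. It shows that $|\mathbb E[H|\mathbf x]|$ and $|\mathbb E[H|\mathbf x']|$ are at most $C\sigma h^{1+\beta}$, and that $\mathbb EH^2\le C\sigma^2h$. Terms of the double sum that share no example are independent, so
$$\operatorname{Var}\mathbb E[Y|\text{batch}]\le C\sigma^2\Big(\frac{h^{2+2\beta}}T+\frac h{T^2}\Big)\le\frac{C\sigma^2h^{2+2\beta}}T.$$

**Summing the levels.** We have $T\le2h^{-1-2\beta}$, $\sigma\le1$, $\sigma h\le r$ and $1+2\beta\le2$. Combining the two variance bounds gives
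$$T\operatorname{Var}Y\le C\sigma^2\Big(\frac{h^{1+2\beta}}B+h^{2+2\beta}\Big)\le C\Big(\frac{r^{1+2\beta}}B+r^2\Big).$$
Each level averages $\lfloor N/T\rfloor\ge N/(2T)$ independent copies of $Y$, so its variance is at most $C(r^{1+2\beta}/B+r^2)/N$. Line 1 of Algorithm 2 has variance at most $Cr^2/N$, because $\Phi$ is Lipschitz. These at most $1+\log N$ contributions are independent. Adding their variances and the squared bias proves the lemma. □

## 6. Conclusion

We have determined, up to logarithmic factors, how the one-pass convergence rate for the true AUC depends on memory, in a fixed dimension and under Hölder smoothness and two-sided quadratic growth. The combination achieved by FSAUC for the square loss, an $\widetilde O(1/n)$ rate with polylogarithmic memory, extends to the true AUC at smoothness $1/2$ and fails at every lower smoothness. For bounded densities, the fast rate needs about as much memory as a buffer of $\sqrt n$ examples. The exact logarithmic factors, the optimal dependence on the dimension and the effect of multiple passes remain open.
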